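# The global structure of intrinsic complexity of uniform learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intrinsic complexity orders the solvable problems of learning recursive functions in the limit by effective reductions. The hardest problems have been characterised, both for single classes (*Ex*-reducibility) and for sets of descriptions of classes (*UniEx*-reducibility). We study the two degree orders as a whole.

We show that the decompositions of any one *Ex*-complete class realise every σ-compact quasi-order on a Polish space. They therefore contain a copy of the entire order of uniform learning, and admit no Borel classification by countable structures. The uniform and the non-uniform degrees embed into each other, and the first-order theory of each is recursively isomorphic to true second-order arithmetic. Nevertheless, an explicit first-order sentence distinguishes them. Both orders have 2^(2^ℵ₀) automorphisms. These results concern arbitrary learnable classes and description sets. For problems given by a single description, we prove that the theory is still undecidable.

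*Key words:* inductive inference, uniform learning, intrinsic complexity, degree structures

## 1 Introduction

In Gold's model [5], a learner watches the values of a recursive function and has to settle on a program for it. A uniform learner is also handed a description of a class containing the target. Its task is thus given by a set of descriptions.

Freivalds et al. [4] proposed comparing learnable classes by reductions, and Jain et al. [6] characterised the complete classes. Zilles [16] carried both steps over to uniform learning. She also proved that every complete class has one decomposition which is complete for uniform learning and another which is not. So descriptions affect complexity, even when the target functions are held fixed.

Her central questions were whether the complexity of a description set can be read off from some criterion, and how far the uniform theory parallels the non-uniform one. Her answers concern the top degree. For the remaining degrees, one has to ask:

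- How much complexity can the choice of descriptions create? Can the resulting degrees be classified by invariants?
- How complicated are the laws governing reducibility?
- Does uniform learning yield a new order, or another copy of the old one?

We answer these questions for learning in the limit. Write 𝒟_ex and 𝒟_uni for the non-uniform and the uniform degrees of solvable problems.

First, the decompositions of any one complete class realise every σ-compact quasi-order on a Polish space (Theorem 11). This is best possible, since the reducibilities are themselves σ-compact. Consequently 𝒟_uni and 𝒟_ex embed into each other. Moreover, no Borel assignment of countable structures can classify the degrees (Corollary 12).

Second, the first-order theory of each order is recursively isomorphic to true second-order arithmetic (Theorem 17). This too is the highest complexity possible. The theory remains undecidable if only problems consisting of a single description are admitted (Theorem 18).

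Third, the two orders are not elementarily equivalent (Theorem 19). The distinguishing sentence detects that a uniform problem can be varied in uncountably many ways without changing its targets. Finally, each order has as many automorphisms as its cardinality permits (Theorem 21).

Earlier structural work concerns particular configurations of degrees. Jain et al. [6] compare intrinsic complexity with mind change complexity. For language learning, Jain and Sharma [8] embed all finite acyclic directed graphs, and Jain et al. [7] characterise several hierarchies. We know of no previous determination of the theory or of the Borel complexity of either order considered here.

Our results have counterparts elsewhere in recursion theory. Simpson [15] and Nerode and Shore [11] determined the theories of the Turing and many-one degrees, and Lempp et al. [10] that of the Weihrauch degrees. Closest in method is the work on r. e. equivalence relations by Andrews and Sorbi [2] and Andrews et al. [1]. It uses disjoint sums that act as joins, and automorphisms that add a single point. Cancellation of a point goes back to Dekker and Myhill [3]. Complete σ-compact quasi-orders were studied by Rosendal [14].

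## 2 Preliminaries

### 2.1 Notations

For recursion theory see Rogers [13]. The set of recursive functions is ℛ, and K is the halting problem. A *program* is an index in a fixed acceptable numbering τ. We write f[n] for (f(0),…,f(n)), y^∞ for a constant function, and ⟨…⟩ for Cantor's coding of tuples. X ⊆\* Y means that X∖Y is finite.

Functions carry the Baire topology. An *r. e. open set* consists of the extensions of the members of an r. e. set of tuples.

A *K-list* is an infinite K-recursive sequence of programs for pairwise distinct recursive functions. The oracle K decides whether two programs for total functions compute the same function. Hence, from any program for a function on a K-list, one can K-compute its position.

We fix a total function r which agrees only finitely often with each partial K-recursive function. For instance, let r(y) exceed all values taken at y by the first y+1 such functions.

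### 2.2 Learning in the limit and intrinsic complexity

Fix a three-place acceptable numbering φ. A number d describes the *recursive core* ℛ_d = {φ^d_i | i ∈ ℕ} ∩ ℛ.

**Definition 1** (see [5,16]) A class C ⊆ ℛ belongs to *Ex* iff there is a machine M such that, for each f ∈ C, the hypotheses M(f[n]) are defined and converge to a program for f. This program is denoted by M(f). A set D ⊆ ℕ belongs to *UniEx* iff there is a uniformly recursive family of machines M_d such that M_d learns ℛ_d in this sense for every d ∈ D.

A recursive operator effectively transforms growing initial segments of a function into growing initial segments of another. A recursive meta-operator does the same for pairs of functions.

**Definition 2** ([4,16])

1. Let C, C′ ∈ *Ex*. C is *Ex-reducible* to C′ iff there are recursive operators Θ, Ξ with the following property. For f ∈ C we have Θ(f) ∈ C′, and Ξ takes each sequence converging to a program for Θ(f) to one converging to a program for f.
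2. Let D, D′ ∈ *UniEx*. D is *UniEx-reducible* to D′ iff there are a recursive meta-operator Θ and a recursive operator Ξ with the following property. If δ converges to d ∈ D and f ∈ ℛ_d, then Θ(δ,f) = (δ′,g), where δ′ converges to some d′ ∈ D′ with g ∈ ℛ_{d′}. Moreover, Ξ takes each sequence converging to a program for g to one converging to a program for f.

The resulting degree orders are 𝒟_ex and 𝒟_uni. A class of greatest degree in 𝒟_ex is *Ex-complete*. A set D ∈ *UniEx* is a *decomposition* of C iff the cores it describes have union C.

**Theorem 3** (Jain et al. [6]) *A class in Ex is Ex-complete iff it has a non-empty subclass which is enumerated by a recursive numbering and has no isolated points.*

**Remark 4** Zilles also defines *resUniEx*-reducibility [16, Definition 15]. There hypotheses are φ^d-programs, and Ξ additionally receives d′. We leave this relation aside because, contrary to a statement in [16], it is not transitive.

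Fix f ∈ ℛ. Let e_i describe a numbering with f at index i and the empty function elsewhere. Let d_0, d_1, … be distinct descriptions of the numbering with f at index 0 and the empty function elsewhere. Take both sequences recursive. Then {e_i | i ∈ ℕ} reduces to {d_i | i ∈ ℕ}: send e_i to d_i, and let Ξ read i off d_i. The latter set reduces to {d_0}, with Ξ always returning 0. But the former set does not reduce to {d_0}, since the output of Ξ on d_0 and 0^∞ would have to converge to every i.

## 3 Learning problems as labelled classes

### 3.1 A common form

The following notion lets us treat both reducibilities at once.

**Definition 5** A *problem* is a set P ⊆ ℕ × ℛ for which some partial K-recursive function p yields a program p(a) for f whenever (a,f) ∈ P. We call a a *label* of f, and write U(P) for the set of functions of P. An *input* is a pair (δ,f) with (lim δ, f) ∈ P.

P ≤ Q iff there are a recursive meta-operator Θ taking inputs of P to inputs of Q, and a partial K-recursive function ξ, with the following property. If Θ takes an input (δ,f) to (δ′,g), then ξ takes every program for g to a program for f. In this case g is called an *image* of f.

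A class C with learner M is regarded as the problem {(M(f),f) | f ∈ C}.

**Lemma 6**

1. *On classes, ≤ is Ex-reducibility.*
2. *The degrees of problems form 𝒟_uni. Each problem P corresponds to a decomposition of U(P) into singleton cores.*

*Proof.* The operator Ξ and the function ξ are interchangeable. Given Ξ, the limit of Ξ(e^∞) can be found with oracle K whenever it exists. Given ξ with a recursive approximation ξ_s, put Ξ(σ)(s) = ξ_s(σ(s)).

*ad (1).* On either side of a reduction, a sequence converging to the label can be produced by running the learner.

*ad (2).* Let (M_d) learn D. Then D is equivalent to the problem {(⟨d,M_d(f)⟩,f) | d ∈ D, f ∈ ℛ_d}. In one direction replace δ(s) by ⟨δ(s),M_{δ(s)}(f[s])⟩, taking the machines total, as usual. In the other direction project.

Conversely, let e be a one-one recursive function with recursive range, such that φ^{e(a,i)} has τ_i at index 0 and the empty function elsewhere. Then P is equivalent to {e(a,p(a)) | a is a label in P}, because labels can be translated in the limit both ways. □

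Thus 𝒟_ex is a suborder of 𝒟_uni. We use three operations, each of which takes classes to classes, up to equivalence.

- P|X consists of the pairs of P whose function lies in X.
- P_0 ⊕ P_1 consists of the pairs (⟨i,a⟩, if) with (a,f) ∈ P_i. Here if is f preceded by the value i.
- P+n is P ⊕ {0^∞,…,(n−1)^∞}.

A function of P is *isolated* iff it is isolated in U(P).

**Lemma 7** *Fix a reduction of P to Q.*

1. *Distinct functions have no common image. A function with an isolated image is isolated.*
2. *Let O be r. e. open, and let X be the set of functions having an image in O. Then X is the intersection of U(P) with an r. e. open set, and P|X ≤ Q|O.*
3. *Let f_1,…,f_k be distinct isolated functions of P. Let g_1,…,g_k be distinct functions of Q, none of them an image of a function outside {f_1,…,f_k}. The reduction can be changed on the f_i alone so that g_i becomes the only image of f_i. Likewise, if n functions of Q are not images, then P+n ≤ Q.*
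4. *If Q = Q_0 ⊕ Q_1, there are disjoint r. e. open sets O_0, O_1 covering U(P) with P|O_i ≤ Q_i.*
5. *If every function has just one image, a program for the image of f is computable from any program for f. If all functions of Q are constant, the reduction can be changed so that every function has just one image.*

*Proof.* If (δ,f) is an input, so is (αδ,f) for every tuple α. Hence

(∗) f ∈ U(P) has an image extending a tuple β iff, for some α and n, Θ already produces β in its second component on reading (α,f[n]).

*ad (1).* The first claim follows from the property of ξ. Suppose β isolates an image g of f, and take α, n as in (∗). Every function of P extending f[n] then has the image g, and so equals f.

*ad (2).* Given f, search for α, n which force the image into O. By (∗) the search succeeds exactly for f ∈ X. Then run Θ on (αδ,f).

*ad (3).* Recognise f_i by an initial segment, and output g_i with a fixed label. The new ξ first asks K whether its argument computes one of the g_i. The n new functions of P+n are treated in the same way.

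*ad (4).* Given f, search for α, n which force the first value of the image. Let O_i be the set of functions on which the search ends with the value i. On O_i, run Θ on (αδ,f) and remove the tag i.

*ad (5).* For the first claim, search for longer and longer β as in (∗). For the second, use the search from (4) and run Θ on (αδ,f). □

A problem is *finite* iff U(P) is finite. The finite degrees form a chain, ordered by the number of functions, below all infinite degrees. If P′ arises from P by deleting n isolated functions, then P ≡ P′+n.

Write P ⊥ Q iff all common lower bounds of P and Q are finite. This relation is unaffected by deleting finitely many functions from P. Indeed, by Lemma 7(1), only finitely many functions of a lower bound have an image among the deleted ones.

Call P *sparse* iff there is no K-list of functions of P.

**Lemma 8**

1. *In 𝒟_ex and in 𝒟_uni, a degree is finite iff the degrees below it form a chain.*
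2. *Let C, C′ ∈ Ex with C′ infinite. If no infinite class is below both, then C is sparse.*
3. *If P is sparse, then P+1 ≰ P.*

*Proof. ad (1).* For infinite P we build X, X′ ⊆ U(P) by finite extensions, making P|X and P|X′ incomparable. To defeat a candidate reduction of P|X to P|X′, put more new functions into X than have so far been put into X′. If the candidate works on them, one of their images is not yet in X′. Keep that image out of X′. Treat the opposite direction alike.

*ad (2).* Suppose i_0, i_1, … is a K-list in C, and let M′ learn C′. Consider the infinite class of all ⟨j,i_j⟩^∞ with j = M′(g) for some g ∈ C′. It reduces to C by running the program i_j, and to C′ by running the program j. From any program for the image, K recovers j, as a position in the list or as the limit of M′ respectively. It then recovers i_j.

*ad (3).* Suppose P+1 ≤ P. Apply the reduction to a recursive input for the new function. Regard the result as an input of the summand P, apply the reduction again, and continue. This gives a uniformly recursive sequence of functions of P. They are pairwise distinct by Lemma 7(1). □

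### 3.2 An independent set

Our constructions share one auxiliary set. Divide ℕ into the *cells* {⟨k,m⟩ | m ∈ ℕ}, k ∈ ℕ. Let H be the complement of a maximal set, see [13]. Thus H is infinite and K-recursive, and each r. e. set contains either finitely many or almost all of its elements. Let h enumerate H in increasing order, and put

g_{e,u}(x) = τ_e(⟨u,h(u),x⟩).

**Lemma 9** *There is a Σ₃ set G, meeting every cell in an infinite set, with the following properties.*

1. *Let σ, σ′ be partial K-recursive. There are only finitely many u ∈ G such that σ′(σ(u)) = u and σ(u) is an element of G in a cell different from that of u.*
2. *Fix e. Suppose g_{e,u} is total for all u ∈ G, and g_{e,u} ≠ g_{e,v} for distinct u, v ∈ G in the same cell. Then there is a K-recursive L with G ⊆\* L such that the g_{e,u}, u ∈ L, are total and pairwise distinct.*

*Proof.* For each pair σ, σ′, restrict σ to those u with σ′(σ(u)) = u. This gives one-one functions σ_0, σ_1, …. They and their inverses are uniformly partial K-recursive.

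We enumerate G with oracle ∅″. As in the usual construction of cohesive sets, new elements come from a shrinking pool L. The pool is always K-recursive and meets every cell in an infinite set. Initially L = ℕ. To *clean* L at stage e is to remove the finitely many numbers already in G, along with their images and preimages under σ_0,…,σ_e.

At stage e, clean L and carry out the first applicable instruction.

- If g_{e,u} is not total for some u ∈ L, put such a u into G.
- If g_{e,u} = g_{e,v} for distinct u, v ∈ L in one cell, put such a pair into G.
- Otherwise choose, recursively in K, an increasing sequence in L which visits every cell infinitely often and along which the g_{e,u} are pairwise distinct. Make its range the new pool. (\* Each cell offers infinitely many distinct total functions, so the next term can always be found. \*)

Clean L again. Then put into G an element of L from one cell, choosing the cells so that each is served infinitely often.

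All questions asked are Σ₁ relative to K. So G is r. e. in ∅″, that is, Σ₃.

*ad (1).* Elements of different cells enter G at different moments, with a cleaning in between. So if u and σ_k(u) are in G and in different cells, both entered before stage k.

*ad (2).* The hypothesis excludes the first two instructions at stage e. The pool produced by the third is as required. □

From now on G is fixed, and G_k is its intersection with the k-th cell.

## 4 Decompositions of complete classes

A complete class can be contracted into itself. The number of contractions applied will serve as a counter, which continuity forces a reduction to keep locally bounded.

**Lemma 10** *Let C be Ex-complete.*

1. *C contains uniformly recursive, pairwise distinct functions m_{j,u}, for j ∈ {0,1} and u ∈ ℕ ∪ {∞}, such that m_{j,u} tends to m_{j,∞} as u grows.*
2. *There are a function z and an Ex-reduction of C to itself, with first operator Γ, such that every function in Γⁿ(C) agrees with z on the first n arguments.*

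*Proof.* Within the subclass given by Theorem 3, we effectively choose a function ψ_w and a number ℓ_w for each tuple w. For the empty tuple take any function, and ℓ = 0. Given ψ_w and ℓ_w, choose ψ_{w0}, ψ_{w1}, … different from ψ_w, such that their first disagreements with ψ_w occur at positions

ℓ_w ≤ y_{w0} < y_{w1} < ….

Put ℓ_{wk} = y_{wk}+1. If w′ extends wk, then ψ_{w′} first disagrees with ψ_w at y_{wk}, and y_{wk} ≥ k. Hence all ψ_w are distinct.

*ad (1).* Take m_{j,∞} = ψ_{(j)} and m_{j,u} = ψ_{(j,u)}.

*ad (2).* Let M learn C. For f ∈ C put t_0 = 0, and let t_1 < … < t_q be the times of the mind changes of M on f. Define

k_s = ⟨t_s, M(f[t_s])⟩+1 and Γ(f) = ψ_{(k_0,…,k_q)}.

The first t values of f effectively determine the tuple w of those k_s with t_s < t. The next entry, if there is one, exceeds t. So Γ(f) agrees with ψ_w on the first t+1 arguments.

It follows that Γ is a recursive operator. By induction, all functions in Γⁿ(C) share their first n values. These classes are nested, which gives z. Finally, the ψ_w form a K-list. From a program for Γ(f), the oracle K therefore finds k_q and hence M(f). □

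A relation on a Polish space is *σ-compact* iff it is a countable union of compact sets. Sets of descriptions and classes of functions are regarded as points of the Cantor spaces 2^ℕ and 2^ℛ.

**Theorem 11** *Let C be Ex-complete, and let ≼ be a σ-compact quasi-order on a Polish space. There are Borel maps assigning to each point x a decomposition D_x of C into singleton cores, and a subclass C_x ⊆ C, such that the following are equivalent:*

1. *x ≼ y;*
2. *D_x is UniEx-reducible to D_y;*
3. *C_x is Ex-reducible to C_y.*

*Proof.* Write ≼ as the union of compact sets Λ_1 ⊆ Λ_2 ⊆ …. Let Δ_n(x) be the set of points from which x can be reached by at most n steps in Λ_n. In particular Δ_0(x) = {x}. These sets are compact, increase with n, and contain only points ≼ x. If (x,y) ∈ Λ_s, then Δ_n(x) ⊆ Δ_{n+s}(y) for all n.

Fix a countable base 𝒱_0, 𝒱_1, … of the space, and put I_n(x) = {k | 𝒱_k meets Δ_n(x)}. Take Γ and m_{j,u} from Lemma 10, and a learner M for C. Define

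C_x = {Γⁿ(m_{j,u}) | n ∈ ℕ, j ∈ {0,1}, and either u = ∞ or u ∈ G_k for some k ∈ I_n(x)}.

Let the problem P_x consist of pairs of two kinds:

- (⟨0,M(f)⟩, f), for f ∈ C_x;
- (⟨1,n,i,r(i)⟩, Γⁿ(f)), for n ∈ ℕ, f ∈ C and i = M(f).

Then U(P_x) = C and C_x ≤ P_x. Let D_x be the decomposition corresponding to P_x by Lemma 6.

The condition k ∈ I_n(x) is Borel in x. Indeed, apart from the case x ∈ 𝒱_k, it is a projection of a σ-compact set. So both maps are Borel.

*(1) implies (2) and (3).* Choose s with I_n(x) ⊆ I_{n+s}(y) for all n. Then Γ^s reduces C_x to C_y. It also reduces P_x to P_y: labels of the first kind are translated by running M, and labels of the second kind by adding s to n.

*Each of (2) and (3) implies (1).* In either case there is a reduction of C_x to P_y. Apply it to each f ∈ C_x, with the hypotheses of M on f as the first component of the input. The image obtained depends continuously on f.

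The images of m_{0,∞} and m_{1,∞} differ. Fix j such that the image of m_{j,∞} is not z. Choose n′ such that this image disagrees with z below n′.

Let k ∈ I_0(x). For u ∈ G_k, let g_u be the image of m_{j,u}, and let b_u be the limit label produced with it. The g_u are pairwise distinct. With oracle K we can compute b_u from u, and u from any program for g_u. By continuity, almost all g_u disagree with z below n′. Such a g_u can lie in Γⁿ(C) only for n < n′.

Suppose infinitely many b_u are of the second kind. Then, for one fixed n < n′, infinitely many have the form ⟨1,n,i_u,r(i_u)⟩. These i_u are distinct. From i_u we obtain a program for g_u, and then, using K, the numbers u, b_u and r(i_u). This contradicts the choice of r.

Hence almost all g_u lie in C_y. So there are fixed n < n′ and j′ such that, for infinitely many u ∈ G_k,

g_u = Γⁿ(m_{j′,v(u)}), where v(u) ∈ G_{k′} for some k′ ∈ I_n(y).

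The functions Γⁿ(m_{j′,v}), v ∈ ℕ, form a K-list. Thus u ↦ v(u) and its inverse extend to partial K-recursive functions. By Lemma 9(1), v(u) ∈ G_k for almost all these u. Therefore k ∈ I_n(y) ⊆ I_{n′}(y).

Since n′ does not depend on k, every basic neighbourhood of x meets the closed set Δ_{n′}(y). So x belongs to this set, and x ≼ y. □

**Corollary 12** *Let C be Ex-complete.*

1. *𝒟_uni embeds into the degrees of the decompositions of C, and into the degrees of the subclasses of C. In particular, 𝒟_uni and 𝒟_ex embed into each other.*
2. *Mutual reducibility of decompositions of C is not Borel reducible to the orbit relation of any Borel action of a Polish group. In particular, it is not Borel reducible to isomorphism of countable structures. The same holds for subclasses of C.*

*Proof. ad (1).* Fix two uniform learners and operators Θ, Ξ. Consider the pairs (D,D′) such that these learners succeed on D and D′ respectively, and Θ, Ξ reduce D to D′. This set is defined by a conjunction of conditions of the forms "d ∉ D", "d′ ∉ D′" and "if d ∈ D, then d′ ∈ D′". So it is closed. Hence *UniEx*-reducibility, with the diagonal added, is a σ-compact quasi-order on 2^ℕ. Apply Theorem 11.

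*ad (2).* Eventual equality of sequences in (2^ℕ)^ℕ is a σ-compact equivalence relation. Kechris and Louveau [9] proved that it is not Borel reducible to any such orbit relation. By Theorem 11 it is Borel reducible to both relations in question. □

## 5 First-order properties of intrinsic complexity

Besides 𝒟_ex and 𝒟_uni, we consider the suborder 𝒟_core of degrees of learnable recursive cores. These are the degrees of the one-element description sets. Learnable cores are closed under ⊕ and under restriction to r. e. open sets. The latter includes the deletion of finitely many functions.

Throughout this section, quantifiers and ⊥ refer to whichever of the three orders is under discussion. In 𝒟_ex and 𝒟_uni, finiteness and ⊥ are first-order by Lemma 8(1). In 𝒟_core they will be defined with parameters.

### 5.1 Cuts and atoms

To interpret second-order arithmetic, we need a definable family which is countable for *every* choice of parameters, and all of whose subsets can be coded. It comes from the following notion.

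**Definition 13** A *cut* of a problem A is a pair c = (T_0,T_1) such that T_0 ⊥ T_1 and A is below every common upper bound of T_0 and T_1. The *opposite* cut is c̄ = (T_1,T_0). A problem V *lies in* c iff V ≤ A and V ⊥ T_1.

For a cut we have A ≤ T_0 ⊕ T_1. By Lemma 7(4), there are disjoint r. e. open sets O_0, O_1 covering U(A) with A|O_i ≤ T_i. Fix such sets, and put X_c = U(A) ∩ O_0.

**Lemma 14** *Fix any reduction of V to A. Then V lies in c iff only finitely many functions of V have an image outside X_c.*

*Proof. Necessity.* By Lemma 7(2), the functions with an image in O_1 form a problem below both V and T_1. So they are finite in number.

*Sufficiency.* After finitely many functions are deleted, V is below A|O_0 and hence below T_0. So V ⊥ T_1. □

In particular, a restriction A|Y with Y ⊆ U(A) lies in c iff Y ⊆\* X_c. Thus c determines X_c up to finite differences, and c̄ determines its complement. Moreover, X_c ⊆\* X_{c′} iff everything lying in c lies in c′. This is a first-order condition.

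Call c an *atom* of A iff X_c is infinite and, for each cut c′ of A, it is almost contained in X_{c′} or in its complement. We identify atoms whose sets differ finitely. A problem Z ≤ A *codes* the set of atoms c such that Z does not lie in c̄. All these notions are first-order.

**Lemma 15** *Every problem A has at most countably many atoms. In 𝒟_ex and in 𝒟_uni, every set of atoms of A is coded.*

*Proof.* There are only countably many r. e. open sets. Let X_0, X_1, … be the sets belonging to the distinct atoms. By the definition of an atom, any two have finite intersection.

Given a set J of indices, put Y = ⋃_{n∈J} (X_n ∖ ⋃_{m<n} X_m). Then Y ∩ X_n is infinite exactly for n ∈ J. By Lemma 14, A|Y codes the desired set. □

A second problem B imposes a relation on the atoms of A. We say that B *separates* c from c′ iff B has a cut (T_0,T_1) such that

- V ⊥ T_1 for every V lying in c, and
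- V ⊥ T_0 for every V lying in c′.

### 5.2 The complexity of the theory

Arrange the cells in rows and columns. For u in the cell numbered ⟨i,j⟩, put ρ_0(u) = ⟨i,j⟩, ρ_1(u) = i and ρ_2(u) = j. For p ∈ {0,1,2} let

F_p(u) = ⟨ρ_p(u), h(u)⟩^∞.

Thus F_0 displays the cell of u, F_1 its row, and F_2 its column. In each case K recovers u.

Let E be a recursive set of cell numbers with 0 ∉ E. Put G_E = ⋃_{k∈E} G_k and A_p = F_p(G_E).

For each Σ₃ set Y, the class F_p(Y) is a learnable core. To see this, write the Σ₃ condition y^∞ ∈ F_p(Y) as "W_{y,l} is infinite for some l", with uniformly r. e. sets W_{y,l}. Let the function numbered ⟨y,l⟩ return y at x once W_{y,l} has more than x elements.

**Lemma 16** *In each of the three orders the following hold.*

1. *If Y, Y′ are Σ₃ subsets of G and no cell meets both, then F_p(Y) ⊥ F_p(Y′).*
2. *For l ∈ ℕ, let T_0 = F_p({u ∈ G | ρ_p(u) = l}) and T_1 = F_p(G) ∖ T_0. Then c = (T_0,T_1) is a cut of A_p, and X_c differs finitely from A_p ∩ T_0. No cut of A_p divides A_p ∩ T_0 into two infinite parts.*
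3. *The sets F_0(G_k), k ∈ E, determine distinct atoms of A_0. Two of these are separated by A_1 iff their rows differ, and by A_2 iff their columns differ.*

*Proof. ad (1).* Let V be below both classes. By Lemma 7(5), we may assume that each f ∈ U(V) has just one image F_p(u(f)) in the first, and just one image F_p(v(f)) in the second. Both u(f) and v(f) are K-computable from any program for f. A program for f is K-computable from either of them. So u(f) ↦ v(f) and its inverse extend to partial K-recursive functions. By Lemma 9(1), V is finite.

*ad (2).* By (1), T_0 ⊥ T_1. Let Z be a common upper bound, and fix the two reductions. Given F_p(u) with u ∈ G, read off ρ_p(u) and apply the appropriate reduction, supplying the label by a fixed learner for the constant functions. For a suitable e, the image obtained is g_{e,u} for all u ∈ G.

Each cell is handled by just one of the two reductions. So the hypothesis of Lemma 9(2) holds, and we obtain a set L as described there. The g_{e,u}, u ∈ L, form a K-list. From a program for an image, K therefore recovers u, provided u ∈ L. This proves F_p(G ∩ L) ≤ Z.

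Let n be the size of the finite set G_E ∖ L. The set (G ∩ L) ∖ G_E is infinite, because 0 ∉ E. By Lemma 7(3),

A_p ≡ F_p(G_E ∩ L)+n ≤ F_p(G ∩ L) ≤ Z.

So c is a cut. The class A_p ∩ T_0 lies in c, and A_p ∩ T_1 lies in c̄. This identifies X_c.

Finally, for each r. e. open O the set {y | ⟨l,y⟩^∞ ∈ O} is r. e. It therefore contains finitely many or almost all elements of H. This proves the last assertion.

*ad (3).* The first claim is (2) for p = 0. For the second, note that F_0(G_k) ≤ F_1(G_k), by forgetting the column. A problem lying in the atom F_0(G_k) is below F_0(G_k) once finitely many functions are deleted. So the cut of A_1 given by (2) for the row of k separates this atom from those in other rows.

Now let k, k′ ∈ E be in one row, and let (T_0,T_1) be any cut of A_1. By (2), a cofinite part of that row of A_1 is below one T_i. Then cofinite parts of both F_0(G_k) and F_0(G_{k′}) are below this T_i. So the cut does not separate them. Columns are treated in the same way. □

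**Theorem 17** *The first-order theories of 𝒟_ex and of 𝒟_uni are each recursively isomorphic to true second-order arithmetic.*

*Proof.* Call (A,B,B′,Z) a *grid* iff Z ≤ A and the following hold on the set of atoms coded by Z:

- "not separated by B" and "not separated by B′" are equivalence relations;
- each class of the first meets each class of the second in exactly one atom.

This is a first-order condition. The atoms of a grid form a product I × I′, where I and I′ are the two sets of classes. By Lemma 15, I and I′ are countable. By the same lemma, quantifying over degrees below A amounts to quantifying over all subsets of I × I′.

We can therefore state that there is a bijection between I and I′. Using one, we can quantify over all binary relations on I, and so state that I is infinite. Call a grid satisfying these two statements *infinite*.

In an infinite grid there is a pairing function on I, which can be specified by its two projections. Hence we can quantify over relations on I of any arity. This is full second-order logic on a countably infinite set, in which (ℕ,+,·) has a categorical description. So each sentence of second-order arithmetic translates effectively into a formula which holds of any given infinite grid iff the sentence is true.

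An infinite grid exists. Take E = {⟨i,j⟩ | i, j ≥ 1}. By Lemma 15, some Z codes the atoms F_0(G_k), k ∈ E. By Lemma 16(3), (A_0,A_1,A_2,Z) is an infinite grid. Thus a sentence is true iff some infinite grid satisfies its translation.

Conversely, classes and description sets are represented by sets of numbers, and Definitions 1 and 2 are expressible in second-order arithmetic. Both translations can be made one-one by padding. Myhill's isomorphism theorem, see [13], completes the proof. □

The use of arbitrary sets is not the only source of complexity.

**Theorem 18** *The first-order theory of 𝒟_core is undecidable.*

*Proof.* By Lemma 16(1), the finite degrees are exactly the common lower bounds of the parameters F_0(G_0) and F_0(G_1). So all notions of Section 5.1 are definable from these parameters.

Take a finite bipartite graph with sides {1,…,m} and {1,…,n}. Let E consist of the corresponding numbers ⟨i,j⟩. The finitely many sets F_0(G_k), k ∈ E, cover A_0, so they give all its atoms. By Lemma 16(3), A_1 and A_2 define the rows and the columns. The union of those F_0(G_{⟨i,j⟩}) for which (i,j) is an edge is a core, and it codes the edge set.

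Thus one scheme interprets all finite bipartite graphs with non-empty sides, using parameters. The theory of these graphs is hereditarily undecidable, and such an interpretation transfers undecidability, see Nies [12]. □

### 5.3 An elementary difference

So far the two orders have behaved alike. We now separate them. The idea is to express that S ≤ A leaves no room for even one more function. Only countably many classes can then lie between S and A, whereas descriptions can still be varied freely.

**Theorem 19** *𝒟_uni and 𝒟_ex are not elementarily equivalent. In particular, they are not isomorphic.*

*Proof.* Consider the first-order sentence asserting that there are an infinite grid, with first member A, and degrees S, W, Q such that:

- (a) W is infinite and W ⊥ A;
- (b) W ≤ Q, and S is the greatest lower bound of A and Q;
- (c) for every set J of atoms of the grid there is a Y with S ≤ Y ≤ A, such that an atom c of the grid belongs to J iff everything lying in c is below Y.

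*The sentence is false in 𝒟_ex.* Suppose classes witnessing it are given. Then S ⊥ W, so S is sparse by Lemma 8(2).

Fix *Ex*-reductions of S and of W to Q. Consider the pairs (f,g) ∈ S × W with the same image. Interleaving f and g turns these pairs into a learnable class. This class is below S and W by projection, since either member of a pair can be K-recovered from the other through their common image. So there are only finitely many such pairs.

As W is infinite, some function of Q is not an image of a function of S. Hence S+1 ≤ Q. If S+1 ≤ A held too, then (b) would give S+1 ≤ S, contrary to Lemma 8(3).

Now let S ≤ Y ≤ A. Since S+1 ≰ Y, Lemma 7(3) shows that every reduction of S to Y is onto. So Y = Θ(S) for some recursive operator Θ. There are only countably many such classes, but (c) demands uncountably many degrees.

*The sentence is true in 𝒟_uni.* Take the grid from the proof of Theorem 17, so that A = A_0. Put

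W = F_0(G_0), S = {(⟨1,y,r(y)⟩, y^∞) | y^∞ ∈ A}, Q = S ⊕ W.

*ad (a).* This is Lemma 16(1). By Lemma 8(2), A is therefore sparse.

*ad (b).* Clearly W ≤ Q, and S is below A and Q. Let V be any common lower bound of A and Q. All its functions are isolated, by Lemma 7(1). By Lemma 7(4), U(V) splits into sets Y_0, Y_1 with V|Y_0 ≤ S and V|Y_1 ≤ W. By (a), Y_1 has some finite size m. So V ≡ (V|Y_0)+m.

Lemma 7(5) provides one-one maps β: U(V) → A and γ: Y_0 → U(S) = A, induced by reductions. They and their inverses are K-computable on programs.

Suppose γ omits fewer than m functions of A. Extend βγ⁻¹ by sending the omitted functions one-one into β(Y_1). The result is a one-one map of A into itself which is K-computable on programs and is not onto. Iterating it from a function outside its range gives a K-list in A. This is impossible, as A is sparse.

So γ omits at least m functions. By Lemma 7(3), V ≤ S.

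*ad (c).* Let Y consist of S together with the pairs (⟨0,y⟩,y^∞) for all y^∞ in those sets F_0(G_k) whose atom belongs to J. Then S ≤ Y ≤ A, by reductions which leave functions unchanged. Let c be the atom given by F_0(G_k).

Suppose c ∈ J and V lies in c. All functions of V are isolated. By Lemma 14, V ≤ F_0(G_k)+n for some n. The new labels give a reduction of F_0(G_k) to Y which omits infinitely many functions. So V ≤ Y.

Suppose c ∉ J. We show that F_0(G_k), which lies in c, is not below Y. Assume it is, and apply the reduction with labels supplied by a fixed learner. By Lemma 14, applied to the composite reduction to A, almost all images y^∞ again belong to F_0(G_k). In Y, such a function has only the label ⟨1,y,r(y)⟩. From y, the oracle K recovers the preimage, then the limit label produced, and thus r(y). This works for infinitely many y, contradicting the choice of r. □

### 5.4 Automorphisms

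Although the orders interpret arithmetic, they do not determine their individual elements. Call problems P, Q *similar* iff some bijection between cofinite subsets of U(P) and U(Q) is K-computable on programs in both directions. This is an equivalence relation, and P+1 is similar to P.

**Lemma 20**

1. *P ≤ Q iff P+1 ≤ Q+1.*
2. *Suppose P ≤ Q and almost all functions of P are isolated. Then P and Q are similar, or P+n ≤ Q for all n.*

*Proof. ad (1).* Necessity is clear. For sufficiency, restrict the given reduction to the summand P. If no function has the new function of Q+1 as an image, we are done. Otherwise exactly one function f does, and f is isolated. By Lemma 7(3), redirect f to an image of the new function of P+1. That image belongs to the summand Q.

*ad (2).* Assume P+n ≰ Q. Fewer than n isolated functions have several images. Otherwise, redirecting n of them to one image each would leave n functions of Q unused, contrary to Lemma 7(3).

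Suppose a non-isolated f has two images. By (∗), so does every function of P extending a sufficiently long initial segment of f. Infinitely many of these functions are isolated, a contradiction.

So after finitely many redirections each function has just one image. Fewer than n functions of Q are then omitted. By Lemma 7(5), P and Q are similar. □

**Theorem 21** *Each of 𝒟_ex and 𝒟_uni has exactly 2^(2^ℵ₀) automorphisms.*

*Proof.* The upper bound is immediate. For the lower bound, let X ⊆ ℕ be cohesive relative to K. That is, X is infinite and no K-r. e. set divides it into two infinite parts, see [13]. Call the collection of problems similar to {y^∞ | y ∈ X} a *type*. Every infinite subset of X is again such a set, and a class of constant functions is similar to only countably many others. So there are 2^ℵ₀ types.

Let P belong to a type. Then P is sparse, since a K-list would yield an infinite K-r. e. subset of X, and such a subset can be split recursively in K. By cohesiveness, each tuple is extended by finitely many or by almost all functions of P. So at most one function of P is not isolated. By Lemma 7(1), the same is true of every problem below P. Lemma 20(2) now gives:

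(†) If P ≤ Q, one of them belongs to a type, and they are not similar, then P+1 ≤ Q.

By (†) and Lemma 8(3), types are closed under ≡.

Choose any set of types. Put π(P) = P+1 if P belongs to one of them, and π(P) = P otherwise. If P and Q are both moved, or both fixed, then π preserves and reflects the order between them, by Lemma 20(1).

Suppose only P is moved. Then Q is similar neither to P nor to P+1. By (†), P ≤ Q iff P+1 ≤ Q. Again by (†), Q ≤ P+1 iff Q+1 ≤ P+1, which holds iff Q ≤ P.

So π is an order embedding. It is onto, since deleting an isolated function from a moved problem gives a preimage. By Lemma 8(3), it moves every degree in the chosen types. Different sets of types thus give different automorphisms. Both π and its inverse take classes to classes, so the argument covers both orders. □

## 6 Summary

We have examined *Ex*-reducibility and *UniEx*-reducibility below their complete degrees.

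Descriptions can create all the order-theoretic complexity there is: the decompositions of any one complete class contain a copy of the whole uniform order. The characterisations of complete problems in [6,16] therefore cannot be extended to a Borel classification of all degrees by countable structures (Theorem 11 and Corollary 12).

The analogy between uniform and non-uniform learning extends far. The two orders embed into each other, have theories of the same maximal complexity, and have equally many automorphisms (Corollary 12, Theorems 17 and 21). It fails at elementary equivalence, where the freedom to change descriptions becomes visible from the order alone (Theorem 19).

Three questions remain open. Is 𝒟_ex first-order definable in 𝒟_uni? Does every automorphism change each degree by only finitely many isolated functions? Is the theory of 𝒟_core as hard as true first-order arithmetic?
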